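# Acceleration Without Ascent Under a Lipschitz Hessian, and the Price of Monotonicity Otherwise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Monotone and restarted fast gradient methods discard bad trial points, so the points at which they call the oracle may still go uphill. We show that this can be avoided for convex functions with Lipschitz gradient and Lipschitz Hessian. Given the two constants, a bound $R$ on the distance to a solution, and exact gradients, our method converges as $O(1/N^2)$, uses no function values, and never increases the objective from one oracle call to the next. A variant handles composite problems with bounded domain. We then consider unconstrained convex problems with a 1-Lipschitz gradient and any known concave modulus of continuity $\omega$ for the Hessian. In unrestricted dimension, the best worst-case error of deterministic first-order methods with $N$ calls and fewer than $M$ ascents is of order $\frac{R^2}{N^2}+\frac{R^2}{NM}\,\omega\big(\frac{R}{N\sqrt M}\big)$, up to a factor $\log^2(2M)$. On these classes, the rate $O(1/N^2)$ is attainable without ascents if and only if $\omega(r)=O(r)$.**

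## I. Introduction

Nesterov's fast gradient method [12] minimizes a smooth convex function with error $O(1/N^2)$ after $N$ gradient evaluations, which is optimal in high dimension [11]. Unlike the gradient method, it may increase the objective along the way.

Several remedies are available. The monotone methods in [3], [13] keep the better of the old and the new iterate, and [14] selects the momentum by a line search. O'Donoghue and Candès [16] restart when a test detects an overshoot. Giselsson and Boyd [6] restart without resetting the momentum parameter, and prove a bound with one correction for each restart. Since function values can be expensive, they also give a test that needs only gradients. A variant of the gradient restart in [16] retains the $O(1/N^2)$ rate in dimension one [9], while on some strongly convex problems the test never holds [2].

These remedies allow the oracle to be called at a bad point, and react afterwards. The evaluation points of fast gradient methods do converge as $O(1/N^2)$ [18], but they need not be monotone. The distinction matters when each call has consequences, for instance when it is an experiment on a running plant. The gradient method descends at every call, but has rate $O(1/N)$. The cubic Newton method [15] descends at every call and has rate $O(1/N^2)$ under a Lipschitz Hessian and bounded level sets, but it evaluates full Hessians.

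In this paper we ask how fast a first-order method can be when monotonicity is required of all its oracle calls. Section II shows that a known Lipschitz constant for the Hessian suffices for the optimal rate. The methods there predict an overshoot from two gradients, both taken at safe points. We know of no earlier first-order method with this guarantee.

Sections III and IV treat a general modulus of continuity $\omega$ and a budget of $m$ ascents. For deterministic methods on unconstrained problems, they show that the optimal error is of order

$$
\Phi(N,m):=\frac{R^2}{N^2}+\frac{R^2}{NM}\,\omega\!\left(\frac{R}{N\sqrt M}\right),\qquad M:=m+1. \tag{1}
$$

The upper and lower bounds differ by a factor $O(\log^2(2M))$, and hence only by a constant when $m=0$.

### A. Notation

We work in finite-dimensional Euclidean spaces, use the spectral norm for matrices, and write $P_C$ for the projection onto a closed convex set $C$. The Lipschitz constant of the gradient is normalized to one. A linear change of variables reduces other constants, and the scaled norms in [6], to this case.

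*Definition 1:* A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,1]$.

Every modulus satisfies

$$
\omega(cr)\le c\,\omega(r)\qquad\text{for } c\ge1. \tag{2}
$$

*Assumption 1:* The function $f$ is twice continuously differentiable, $0\preceq\nabla^2f\preceq I$, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|)$ for all $x,y$, where $\omega$ is a known modulus.

Quadratics correspond to $\omega\equiv0$, and an $H$-Lipschitz Hessian to $\omega(r)=\min\{1,Hr\}$. For $\omega\equiv1$, the last inequality is automatic.

*Definition 2:* A *method with $N$ calls* knows $\omega$, $R$ and a starting point $x^0$. It evaluates $f$ and $\nabla f$ at points $\xi^0,\dots,\xi^{N-1}$ and returns $\xi^N$. Each point is a deterministic function of the earlier answers. An *ascent* is an index $k\in\{1,\dots,N\}$ with $f(\xi^k)>f(\xi^{k-1})$.

*Definition 3:* Consider all $f$, in all dimensions, that satisfy Assumption 1 and have a minimizer $x^\star$ with $\|x^0-x^\star\|\le R$. Then $E(N,m)$ is the infimum of the worst-case error $f(\xi^N)-f(x^\star)$ over methods with $N$ calls that make at most $m$ ascents on every such $f$.

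## II. Fast gradient methods without ascent

Both methods in this section use $\theta_k=3/(k+3)$. Their analyses end with the following lemma.

*Lemma 1:* Let $b\ge0$ and $0\le r_k\le D$. Suppose that, for $0\le k<n$,

$$
e_{k+1}\le(1-\theta_k)e_k+\tfrac{\theta_k^2}{2}\left(r_k^2-r_{k+1}^2+bD^2\omega(\theta_kD)\right). \tag{3}
$$

Then

$$
e_n\le\frac{9D^2}{2}\left(\frac1{n^2}+\frac{3b\,\omega(D/n)}{n}\right).
$$

*Proof.* The numbers $\pi_k=(k+1)(k+2)/(k+3)$ increase, and $\pi_k\le k+1$. Multiply (3) by $(k+1)(k+2)(k+3)$ and sum to get

$$
n(n+1)(n+2)e_n\le\tfrac92\sum_{k<n}\pi_k\left(r_k^2-r_{k+1}^2+bD^2\omega(\theta_kD)\right).
$$

Summation by parts gives $\sum_{k<n}\pi_k(r_k^2-r_{k+1}^2)\le\pi_{n-1}D^2\le nD^2$. By (2),

$$
\pi_k\,\omega(\theta_kD)\le(k+1)\,\omega\big(3D/(k+1)\big)\le3n\,\omega(D/n).
$$

Inserting these two bounds proves the claim. □

### A. Smooth problems

A standard fast gradient method evaluates the gradient at $x^k+\theta_k(z^k-x^k)$, where $z^k$ is an auxiliary sequence. Algorithm 1 first takes a short step in this direction that is certain to descend. That step measures the curvature, and $\omega$ bounds how much the curvature can change further on. The method then continues as far as this bound guarantees descent.

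**Algorithm 1: Fast gradient method without ascent**

Set: $x^0$, $\rho>0$, $B=\{u:\|u-x^0\|\le\rho\}$, $z^0=x^0$.

For $k\ge0$:

1. Let $d=z^k-x^k$, $s_0=\langle\nabla f(x^k),d\rangle$ and $h_k=\omega(\theta_k\|d\|)\|d\|^2$.
2. If $s_0\ge0$, let $\tau=0$. Otherwise, let
$$
\begin{aligned}
t&=\min\{\theta_k,\,-s_0/\|d\|^2\},\\
s_1&=\langle\nabla f(x^k+td),d\rangle,\\
c&=(s_1-s_0)/t+h_k,\\
\tau&=\max\{r\in[t,\theta_k]:s_1+c(r-t)\le0\}.
\end{aligned}
$$
3. Let $y^k=x^k+\tau d$, and update
$$
x^{k+1}=y^k-\nabla f(y^k),\qquad z^{k+1}=P_B\big(z^k-\theta_k^{-1}\nabla f(y^k)\big).
$$

An iteration uses at most three gradients and no function values.

*Lemma 2:* Under Assumption 1, the step $\tau$ is well defined, the function $\varphi(r)=f(x^k+rd)$ is nonincreasing on $[0,\tau]$, and

$$
(\tau-\theta_k)\varphi'(\tau)\le\theta_k^2h_k/2. \tag{4}
$$

*Proof.* The case $s_0\ge0$ is immediate. Otherwise $s_1\le s_0+t\|d\|^2\le0$, so $\tau$ is well defined.

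The quotient $(s_1-s_0)/t$ is a value of $\varphi''$ on $[0,t]$. Assumption 1 therefore gives $c-2h_k\le\varphi''\le c$ on $[0,\theta_k]$. Hence $\varphi'(\tau)\le s_1+c(\tau-t)\le0$, and the convex function $\varphi$ is nonincreasing on $[0,\tau]$.

If $\tau=\theta_k$, then (4) is trivial. If $\tau<\theta_k$, then $s_1+c(\tau-t)=0$, so $\varphi'(\tau)\ge-2h_k(\tau-t)\ge-2h_k\tau$. Now (4) follows from $\tau(\theta_k-\tau)\le\theta_k^2/4$. □

We state the rate in terms of the cutting-plane model

$$
\Gamma_n(u)=\max_{k<n}\left\{f(y^k)+\langle\nabla f(y^k),u-y^k\rangle\right\}\le f(u),
$$

since this stronger form is needed in Section III.

*Theorem 1:* Under Assumption 1, the objective is nonincreasing along the entire polygonal path through the successive evaluation points of Algorithm 1. For all $n\ge1$ and $u\in B$,

$$
f(x^n)-\Gamma_n(u)\le\delta_n(\rho):=\frac{18\rho^2}{n^2}+\frac{864\rho^2}{n}\,\omega\!\left(\frac\rho n\right). \tag{5}
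$$

In particular, if $\omega(r)\le Hr$ and $\rho=R\ge\|x^0-x^\star\|$ for a minimizer $x^\star$, then

$$
f(x^n)-f(x^\star)\le\frac{18R^2+864HR^3}{n^2}.
$$

*Proof.* By Lemma 2, $f$ is nonincreasing from $x^k$ to $y^k$, and the point $x^k+td$, when used, lies on this segment. Write $p^k=\nabla f(y^k)$. Since the gradient is 1-Lipschitz, $f$ is also nonincreasing from $y^k$ to $x^{k+1}$, and

$$
f(x^{k+1})\le f(y^k)-\tfrac12\|p^k\|^2. \tag{6}
$$

Fix $n$ and $u\in B$. Let $e_k=f(x^k)-\Gamma_n(u)$, $D=2\rho$ and $r_k=\|z^k-u\|\le D$. We may assume $e_n\ge0$, so that $e_k\ge0$ for all $k\le n$.

We first bound $h_k$. For $k<n$, inequality (6) and $e_{k+1}\ge0$ give

$$
\langle p^k,y^k-u\rangle\ge f(y^k)-\Gamma_n(u)\ge\tfrac12\|p^k\|^2.
$$

It follows that $\|x^{k+1}-u\|\le\|y^k-u\|\le\max\{\|x^k-u\|,r_k\}$. By induction, $\|x^k-u\|\le D$. Thus $\|d\|\le2D$, and (2) gives $h_k\le8D^2\omega(\theta_kD)$.

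Next, convexity and the definition of $\Gamma_n$ give

$$
\begin{aligned}
f(y^k)&\le f(x^k)+\tau\varphi'(\tau),\\
f(y^k)&\le\Gamma_n(u)+\langle p^k,z^k-u\rangle-(1-\tau)\varphi'(\tau).
\end{aligned}
$$

Combine these with weights $1-\theta_k$ and $\theta_k$, and use (6):

$$
e_{k+1}\le(1-\theta_k)e_k+\theta_k\langle p^k,z^k-u\rangle-\tfrac12\|p^k\|^2+(\tau-\theta_k)\varphi'(\tau).
$$

Since $P_B$ is nonexpansive,

$$
\theta_k\langle p^k,z^k-u\rangle-\tfrac12\|p^k\|^2
=\tfrac{\theta_k^2}2\left(r_k^2-\|z^k-\theta_k^{-1}p^k-u\|^2\right)
\le\tfrac{\theta_k^2}2(r_k^2-r_{k+1}^2).
$$

Together with (4), this proves (3) with $b=8$. Lemma 1 and (2) give (5). □

Starting the algorithm again from its last iterate causes no ascent. This yields an accelerated linear rate.

*Corollary 1:* Suppose that Assumption 1 holds and that $f$ has solution set $X^\star\neq\emptyset$ and minimum $f^\star$. Suppose also that $\mu\in(0,1]$ and $\rho_0>0$ are known, with

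$$
f(x)-f^\star\ge\tfrac\mu2\operatorname{dist}(x,X^\star)^2\ \text{ for all }x,\qquad f(x^0)-f^\star\le\tfrac\mu2\rho_0^2 .
$$

Run Algorithm 1 in consecutive cycles $i=0,1,\dots$, with radius $\rho_i=2^{-i}\rho_0$ and the least number $n_i$ of iterations for which $\delta_{n_i}(\rho_i)\le\mu\rho_i^2/8$. Then there are no ascents, and the error after $j$ cycles is at most $4^{-j}\mu\rho_0^2/2$. Moreover:

a) If $\omega(r)\to0$ as $r\to0$, then $n_i\le\lceil17/\sqrt\mu\rceil$ for all large $i$.

b) If $\omega(r)\le Hr$, then $j$ cycles use $O\big((j+\sqrt{H\rho_0})/\sqrt\mu\big)$ gradients.

*Proof.* If cycle $i$ starts with error at most $\mu\rho_i^2/2$, its ball contains a minimizer. By (5), it ends with error at most $\mu\rho_{i+1}^2/2$.

The first term of $\delta_n(\rho_i)$ is at most $\mu\rho_i^2/16$ when $n\ge17/\sqrt\mu$. In case a), the second term obeys the same bound for all large $i$. In case b), it does so when $n\ge118\sqrt{H\rho_i/\mu}$, and these thresholds form a geometric series. □

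### B. Composite problems

We now minimize $F=f+g$, as in [6]. Here $g$ is a known proper, closed and convex function, and only evaluations of $\nabla f$ count as oracle calls. We write $\operatorname{prox}_g(v)=\operatorname{argmin}_u\{g(u)+\frac12\|u-v\|^2\}$.

The next method extrapolates the gradient to the point $x^k+\theta_kd$ without visiting it. It also tests a candidate for monotonicity before calling the oracle there.

**Algorithm 2: Fast proximal gradient method without ascent**

Set: $x^0=z^0\in\operatorname{dom}g$ and $D\ge\operatorname{diam}(\operatorname{dom}g)$.

For $k\ge0$, with $x=x^k$, $\theta=\theta_k$ and $h=D^2\omega(\theta D)$:

1. Let $p=\nabla f(x)$, $\bar x=\operatorname{prox}_g(x-p)$ and $\eta=\frac12\|\bar x-x\|^2$. If $\eta=0$, stop, since $x$ is optimal.
2. Let $\psi(u)=\langle p,u-x\rangle+g(u)-g(x)$, $\bar z=P_{\{\psi\le-\eta\}}(z^k)$ and $d=\bar z-x$.
3. Let $t=\min\{\theta,\eta/\|d\|^2\}$, $v^k=x+td$ and $q=(\nabla f(v^k)-p)/t$.
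4. Let $\hat p=p+\theta q$, $z^{k+1}=\operatorname{prox}_{g/\theta}(\bar z-\hat p/\theta)$ and $w=(1-\theta)x+\theta z^{k+1}$.
5. Compute
$$
\begin{aligned}
U={}&(\theta-t)\left\langle p+\tfrac{\theta+t}2q,d\right\rangle+\theta\langle\hat p,z^{k+1}-\bar z\rangle\\
&+\tfrac{\theta^2}2\|z^{k+1}-\bar z\|^2+g(w)-g(v^k)+\tfrac32\theta^2h.
\end{aligned}
$$
Set $x^{k+1}=w$ if $U\le0$, and $x^{k+1}=v^k$ otherwise.

*Theorem 2:* Suppose that Assumption 1 holds and that $\operatorname{dom}g$ has diameter at most $D<\infty$. Let $x^\star$ minimize $F$. The evaluation points $x^0,v^0,x^1,v^1,\dots$ of Algorithm 2 lie in $\operatorname{dom}g$ and have nonincreasing values of $F$. For every iterate $x^n$ with $n\ge1$,

$$
F(x^n)-F(x^\star)\le\frac{9D^2}{2n^2}+\frac{81D^2}{n}\,\omega\!\left(\frac Dn\right).
$$

*Proof.* Strong convexity of the problem that defines $\bar x$ gives $\psi(\bar x)\le-2\eta$. Therefore

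$$
\psi(x^\star)\le F(x^\star)-F(x)\le F(\bar x)-F(x)\le\psi(\bar x)+\eta\le-\eta.
$$

Thus $\bar z$ is well defined, $d\ne0$, and $\|\bar z-x^\star\|\le\|z^k-x^\star\|$. The points $\bar z$, $v^k$, $z^{k+1}$ and $w$ lie in $\operatorname{dom}g$, and

$$
F(v^k)\le F(x)+t\psi(\bar z)+\tfrac{t^2}2\|d\|^2\le F(x).
$$

Let $y=x+\theta d$. The vector $q$ is the average of $\nabla^2f(x+rd)d$ over $r\in[0,t]$. Hence

$$
\|\nabla f(x+rd)-p-rq\|\le rD\,\omega(\theta D)\qquad\text{for }0\le r\le\theta. \tag{7}
$$

By integration, the first term of $U$ differs from $f(y)-f(v^k)$ by at most $\theta^2h/2$. Since $w-y=\theta(z^{k+1}-\bar z)$, smoothness and (7) also give

$$
f(w)-f(y)\le\theta\langle\hat p,z^{k+1}-\bar z\rangle+\tfrac{\theta^2}2\|z^{k+1}-\bar z\|^2+\theta^2h.
$$

It follows that $F(w)\le F(v^k)+U$. Step 5 then ensures $F(x^{k+1})\le F(v^k)+\min\{U,0\}$, which proves monotonicity.

Using $F(x^{k+1})\le F(v^k)+U$ and the convexity of $g$, we obtain

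$$
\begin{aligned}
F(x^{k+1})\le{}&f(y)+(1-\theta)g(x)+2\theta^2h\\
&+\theta\Big[\langle\hat p,z^{k+1}-\bar z\rangle+g(z^{k+1})+\tfrac\theta2\|z^{k+1}-\bar z\|^2\Big].
\end{aligned}
$$

Let $r_k=\|z^k-x^\star\|$. The bracket is the minimum value of a $\theta$-strongly convex function, attained at $z^{k+1}$. It is therefore at most

$$
\langle\hat p,x^\star-\bar z\rangle+g(x^\star)+\tfrac\theta2(r_k^2-r_{k+1}^2).
$$

Finally, $y+\theta(x^\star-\bar z)=(1-\theta)x+\theta x^\star$. Convexity and (7) give

$$
f(y)+\theta\langle\hat p,x^\star-\bar z\rangle\le(1-\theta)f(x)+\theta f(x^\star)+\theta^2h.
$$

Combining these inequalities proves (3) with $e_k=F(x^k)-F(x^\star)$ and $b=6$. Lemma 1 completes the proof. □

*Remark 1:* If $f$ is quadratic, as in the lasso, we can take $h=0$. The derivation of (3) then needs a minimizer but no bound on the domain. With $\theta_k=2/(k+2)$, dividing (3) by $\theta_k^2$ and summing gives the usual bound $2\|x^0-x^\star\|^2/(n+1)^2$. For other $f$, an unbounded domain can be intersected with a ball that contains $x^0$ and a solution.

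*Remark 2:* Choosing $y^k$ on the segment $[x^k,z^k]$ by its slope follows [14]. Algorithm 1 replaces the line search there by two steps that cannot overshoot. Step 4 of Algorithm 2 is a scheme from [17] with an approximate gradient, as in [5], and Step 5 is a predicted version of the comparison in [3]. Step 2 is motivated by the observation in [6] that resetting $z^k$ improves the bound whenever it brings $z^k$ closer to $x^\star$. The projection never increases this distance, and it needs no oracle call.

## III. Restart with a budget of ascents

When the Hessian is not Lipschitz, the second term in (5) dominates. We now reduce it by restarting Algorithm 1 at extrapolated points, at a cost of at most one ascent per restart.

A *run* from $y$ with radius $\rho$ consists of $n$ iterations of Algorithm 1 started at $y$, followed by an evaluation of $f$ at the last iterate $x^+$. It uses at most $4n$ calls and produces $x^+$ and the model $\Gamma_n$.

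**Algorithm 3: Fast gradient method with a fixed number of restarts**

Set: $n\ge1$ and $\bar K=2^I$ with $I\ge0$. Let $x$ be the result of a run from $x^0$ with radius $R$.

For $K=2,4,\dots,\bar K$, set $\rho=RK^{-3/2}$, $\delta=\delta_n(\rho)$ and $z=x^0$, and repeat the following $22K$ times:

1. Make a run from $y=x+(z-x)/K$ with radius $\rho$.
2. If $f(x^+)\le f(x)-\delta$, accept the run and set $x=x^+$.
3. Otherwise reject it, and set $z=P_Z(z)$, where
$$
Z=\left\{v:\Gamma_n\big(x+(v-x)/K\big)\le f(x)-2\delta\right\}.
$$
If $Z$ is empty, keep $z$.

Return $x$.

*Lemma 3:* Suppose that Assumption 1 holds and that $\|x^0-x^\star\|\le R$. After the stage with parameter $K$,

$$
f(x)-f(x^\star)\le2K\,\delta_n(RK^{-3/2}). \tag{8}
$$

*Proof.* Theorem 1 gives (8) for the initial run, which we regard as the stage $K=1$.

Consider a later stage. By induction and (2), its initial error is at most $K\delta_n(2^{3/2}\rho)\le2^{9/2}K\delta\le23K\delta$. Suppose that its final error exceeds $2K\delta$. Then the error exceeds $2K\delta$ throughout the stage, and fewer than $21K$ runs are accepted.

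At a rejected run we have $x^\star\in Z$, because

$$
\Gamma_n\big(x+(x^\star-x)/K\big)\le f(x)-\frac{f(x)-f(x^\star)}K<f(x)-2\delta.
$$

If $\|v-z\|\le K\rho$, then $u=x+(v-x)/K$ is within distance $\rho$ of $y$. Theorem 1 gives $\Gamma_n(u)\ge f(x^+)-\delta>f(x)-2\delta$, so $v\notin Z$.

The projection thus moves $z$ by at least $K\rho$, and decreases $\|z-x^\star\|^2$ by at least $K^2\rho^2=R^2/K$. Hence at most $K$ runs are rejected. The stage then has fewer than $22K$ runs, a contradiction. □

*Theorem 3:* There is an absolute constant $C$ such that $E(N,m)\le C\,\Phi(N,m)$ for every modulus $\omega$, every $R>0$, and all $N\ge1$ and $0\le m\le N$.

*Proof.* If $N\le2$, return $x^0$, whose error is at most $R^2/2$. If $N\ge3$ and $m<176$, use $\lfloor N/3\rfloor$ iterations of Algorithm 1 with $\rho=R$. Since $M$ is bounded, the claim follows from (5) and (2).

Otherwise, let $\bar K$ be the largest power of two with $176\bar K\le m$, and let $n=\lfloor N/(176\bar K)\rfloor\ge1$. Algorithm 3 makes at most $44\bar K$ runs, and so at most $N$ calls. By Theorem 1, an ascent can occur only at the start of a run other than the first, or at the returned point. There are thus at most $44\bar K\le m$ ascents.

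By (8), the error is at most

$$
\frac{36R^2}{(n\bar K)^2}+\frac{1728R^2}{(n\bar K)\bar K}\,\omega\!\left(\frac R{(n\bar K)\sqrt{\bar K}}\right).
$$

Since $n\bar K\ge N/352$ and $\bar K\ge M/352$, the claim follows from (2). □

*Remark 3:* The radius $RK^{-3/2}$ is the one used for acceleration with a ball oracle in [4], and the projection onto $Z$ comes from accelerated level methods [8]. The additional ingredient is Theorem 1, which solves the ball subproblems without any ascent.

## IV. A lower bound

We use a resisting oracle [11] on a smoothed maximum of affine functions, as in [7], [1]. The new feature is that the affine functions come in pairs. The first is a gentle slope. The second is a trap, added when the method descends that slope too quickly, and it forces an ascent. We begin with the smoothing.

*Lemma 4:* Let $\Delta>0$, $J\ge3$ and $q=4\log_2J$. Consider a nonempty list of at most $J$ affine functions $\ell_i$ with $\|\nabla\ell_i\|\le\beta\Delta/2$. Define $f(x)$ by

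$$
\sum_i\left(1+\frac{\ell_i(x)-f(x)}\Delta\right)_+^q=1. \tag{9}
$$

Then:

a) $f$ is convex and $C^3$, and $\max_i\ell_i\le f\le\max_i\ell_i+\Delta$.

b) Adding an affine function $\ell$ with $\ell(x)\le f(x)-\Delta$ to the list, with $q$ fixed, changes none of $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$.

c) With $\Lambda=2q\beta^2\Delta$, we have $\nabla^2f\preceq\Lambda I$, and $\nabla^2f$ is $7q\beta\Lambda$-Lipschitz.

*Proof.* The function $(x,s)\mapsto\sum_i(1+(\ell_i(x)-s)/\Delta)_+^q$ is convex and $C^3$. As a function of $s$, it decreases from $\infty$ to $0$, with negative derivative wherever it is positive. Thus $f$ is well defined, and it is $C^3$ by the implicit function theorem. Its epigraph is a sublevel set of this convex function, so $f$ is convex. Each term in (9) is at most one and some term is positive, which completes a).

Restrict $f$ and the $\ell_i$ to a line traversed at unit speed. Put

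$$
b_i=\big(1+(\ell_i-f)/\Delta\big)_+,\qquad a_i=(\ell_i'-f')/\Delta,\qquad\sigma_j=\sum_ib_i^{q-j}.
$$

Since $b_i\le1$, Hölder's inequality gives $1\le\sigma_j\le J^{j/q}\le2$ for $j=1,2,3$. Differentiating (9) three times gives

$$
\begin{aligned}
0&=\sum_ib_i^{q-1}a_i,\\
\sigma_1f''/\Delta&=(q-1)\sum_ib_i^{q-2}a_i^2,\\
\sigma_1f'''/\Delta&=(q-1)(q-2)\sum_ib_i^{q-3}a_i^3-3(q-1)(f''/\Delta)\sum_ib_i^{q-2}a_i.
\end{aligned}
$$

Terms with $b_i=0$ contribute neither to (9) nor to these identities, which proves b).

By the first identity, $f'$ is a convex combination of the $\ell_i'$, so $|a_i|\le\beta$. The other two then give $f''\le2q\beta^2\Delta$ and $|f'''|\le14q^2\beta^3\Delta$. The norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal, so c) follows. □

We also use a classical result [10], [11]. There is an absolute constant $c_0>0$ such that, in sufficiently large dimension, every deterministic method with $N$ calls has error at least $c_0R^2/N^2$ on some quadratic with $0\preceq\nabla^2f\preceq I$ and $\|x^0-x^\star\|\le R$.

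*Theorem 4:* There is an absolute constant $c>0$ such that, for every modulus $\omega$, every $R>0$, and all $N\ge1$ and $0\le m\le N$,

$$
E(N,m)\ge c\left(\frac{R^2}{N^2}+\frac{R^2}{NM\log^2(2M)}\,\omega\!\left(\frac R{N\sqrt M}\right)\right).
$$

*Proof.* The quadratics above satisfy Assumption 1 for every $\omega$, so it remains to prove the bound given by the second term. Take $x^0=0$ and dimension at least $N+2M+1$. Let $w=R/(N\sqrt M)$, and assume $\omega(w)>0$, since otherwise there is nothing to prove. Set $J=2M+1$, $q=4\log_2J$, and

$$
\varepsilon=\frac{R^2\omega(w)}{448000\,q^2NM},\qquad\Delta=\frac\varepsilon{2N},\qquad\gamma=\frac{7\varepsilon\sqrt M}R,\qquad\lambda_k=2\varepsilon-2k\Delta.
$$

*The oracle.* Fix a method that makes at most $m$ ascents on the class in Definition 3. The oracle keeps a list of affine functions, which initially contains only the constant $0$. The current $f$ is defined by (9).

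The oracle processes $\xi^0,\dots,\xi^N$ in order. It may extend the list before answering, and it maintains

$$
f(\xi^k)\ge\lambda_k. \tag{10}
$$

A *fresh* vector at time $k$ is a unit vector orthogonal to $\xi^0,\dots,\xi^k$ and to all earlier fresh vectors. The oracle has two states, and starts idle.

*Idle state.* If $f(\xi^k)\ge\lambda_k$, nothing changes. Otherwise the oracle takes a fresh $u$, adds the slope

$$
S(x)=\lambda_k-\gamma\langle u,x\rangle,
$$

records $k_0=k$, and becomes armed.

For $i<k$ we have $S(\xi^i)=\lambda_k\le f(\xi^i)-2\Delta$. Earlier answers are therefore preserved, by Lemma 4b). All older affine functions are below $\lambda_k$ at $\xi^k$, so Lemma 4a) gives

$$
\lambda_{k_0}\le f(\xi^{k_0})\le\lambda_{k_0}+\Delta. \tag{11}
$$

*Armed state.* Let $S$ be the latest slope. If $S(\xi^k)\ge\lambda_k$, then (10) holds and nothing changes. Otherwise let $\underline f=\min_{i<k}f(\xi^i)$. The oracle takes a fresh $v$, adds the trap

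$$
T(x)=\underline f-\Delta+\lambda_{k-1}-S(x)-\gamma\langle v,x\rangle,
$$

and becomes idle.

We have $S(\xi^i)=\lambda_{k_0}$ for $i\le k_0$, and $S(\xi^i)\ge\lambda_i$ for $k_0<i<k$. Hence $S(\xi^i)\ge\lambda_{k-1}$ and $T(\xi^i)\le f(\xi^i)-\Delta$ for all $i<k$. Earlier answers are again preserved. On the other hand, $S(\xi^k)<\lambda_{k-1}-2\Delta$, so

$$
f(\xi^k)\ge T(\xi^k)>\underline f+\Delta.
$$

This gives (10). By (10) and (11), every value before time $k_0$ exceeds $f(\xi^{k_0})$, so $\underline f$ is attained at an index in $[k_0,k-1]$. There is therefore an ascent in $(k_0,k]$. These intervals are disjoint for different traps.

If an $M$th trap is added, the oracle freezes the list and no longer maintains (10). The final list thus has at most $M$ slopes and $M$ traps. The final $f$ agrees with all answers given.

*The final function belongs to the class.* Let

$$
x^\star=\frac\varepsilon\gamma\left(3\sum u+6\sum v\right),
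$$

where the sums run over the fresh vectors of the slopes and of the traps. Then $\|x^\star\|^2\le45M\varepsilon^2/\gamma^2\le R^2$.

Each slope satisfies $S(x^\star)=\lambda_{k_0}-3\varepsilon\le-\varepsilon$. By (11), $\underline f-\Delta\le\lambda_{k_0}$, so each trap satisfies $T(x^\star)\le\lambda_{k-1}+3\varepsilon-6\varepsilon\le-\varepsilon$. Since $\varepsilon\ge\Delta$, equation (9) gives $f(x^\star)=0$. Also $f\ge0$ by Lemma 4a), so $x^\star$ is a minimizer.

All gradients in the list have norm at most $\sqrt2\gamma$. Lemma 4c) therefore applies with $\beta=40/w$, which gives

$$
\Lambda=\frac{1600\,q\,\varepsilon NM}{R^2}=\frac{\omega(w)}{280q}\le1.
$$

For $r=\|x-y\|$, we obtain

$$
\|\nabla^2f(x)-\nabla^2f(y)\|\le\Lambda\min\{1,280qr/w\}\le\omega(w)\min\{1,r/w\}\le\omega(r).
$$

The last step uses (2) and the monotonicity of $\omega$. Thus Assumption 1 holds.

*Conclusion.* The method makes at most $m=M-1$ ascents on this $f$, so the list is never frozen. Hence (10) holds at $k=N$, and $f(\xi^N)-f(x^\star)\ge\lambda_N=\varepsilon$. Since $q=O(\log(2M))$, the theorem follows. □

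*Corollary 2:* Fix $R>0$ and a modulus $\omega$.

a) Up to absolute constants, $E(N,0)$ equals $R^2/N^2+R^2\omega(R/N)/N$. Thus $E(N,0)=O(1/N^2)$ if and only if $\omega(r)=O(r)$.

b) Let $\omega(r)=\min\{1,Hr^\nu\}$ with $H>0$ and $0<\nu<1$, and put $\alpha=2(1-\nu)/(2+\nu)$. Then $O(N^\alpha)$ ascents suffice for worst-case error $O(1/N^2)$, and $\Omega(N^\alpha/\log^2N)$ ascents are necessary.

*Proof.* For a), take $M=1$ in Theorems 3 and 4. By (2), $\omega(r)/r$ is nonincreasing, so it is bounded exactly when $N\omega(R/N)$ is bounded.

For b), the second term in (1) equals $HR^{2+\nu}N^{-1-\nu}M^{-1-\nu/2}$ for large $N$. Compare it with $N^{-2}$ in Theorems 3 and 4, using $M\le N+1$. □

*Remark 4:* By Lemma 4b), the second term in Theorem 4 remains a lower bound if the oracle also returns Hessians. The case $\omega\equiv1$ shows that some prior information about the Hessian is needed in Section II. A method that descends at every call on all smooth convex functions has worst-case error at least of order $R^2/N$.

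## V. Conclusions

For convex problems with a Lipschitz Hessian and known constants, a first-order method can attain the rate $O(1/N^2)$ while descending at every oracle call. Within the classes of Assumption 1, no weaker modulus allows this for deterministic methods. For unconstrained problems, (1) gives the optimal error for every modulus and every budget of ascents, up to a factor $\log^2(2M)$. We have not determined whether this factor can be removed, and we have not optimized the constants. The algorithms use difference quotients of exact gradients, and their behavior under noise is not analyzed here.
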